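\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\median}{\operatorname{median}}
\newcommand{\artanh}{\operatorname{artanh}}

\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The best constant for medians of scaled means\\ when only the block variance is known}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose samples with mean $\mu$ and standard deviation at most $c\mu$ are averaged in blocks. Huber showed that the median of randomly scaled block averages has relative error at most $\epsilon$, with probability at least $1-\delta$, using $6.96(c/\epsilon)^2\ln(\delta^{-1})$ samples to leading order. This work determines how far that approach can go when blocks are independent, blocks of equal size are identically distributed, and only their variance bound is known. Among all estimates that are compared with a given level through one nonadaptive vote per block, the best leading constant (as $\delta\to0$ and then $\epsilon\to0$) is an explicit number $C_*\approx4.262$. A weighted median of scaled means attains it. The lower bound persists for blocks of order $(c/\epsilon)^2$ pairwise independent samples; it is not claimed for fully independent ones. The proof also gives the exact minimax error exponent for testing mean $-a$ against mean $a$ from one nonadaptive bit per observation, when the variance is at most $1$ and $a^2\le0.9$.
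\end{abstract}

\section{Introduction}

Monte Carlo algorithms for volumes, permanents and partition functions produce samples whose mean $\mu>0$ is the answer, and whose standard deviation is at most $c\mu$ for a known $c$. An estimate $\hat\mu$ is an \emph{$(\epsilon,\delta)$-randomized approximation scheme}, or $(\epsilon,\delta)$-ras, when
\[
\prob(|\hat\mu-\mu|>\epsilon\mu)\le\delta .
\]
Its \emph{leading constant} is the number of samples divided by $(c/\epsilon)^2\ln(\delta^{-1})$, in the limit $\delta\to0$ followed by $\epsilon\to0$.

The traditional scheme averages the samples in blocks and reports the median of the averages $S_1,\ldots,S_t$~\cite{jvv}. Chebyshev's inequality gives it the constant $19.35$. Huber~\cite{huber14} lowered this to $6.96$ by reporting $\median\{S_iR_i\}$, with the $R_i$ independent and uniform on $[1-\epsilon,1+\epsilon]$. It is natural to ask what other scale factors, weights, block sizes or order statistics could achieve.

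Huber's analysis needs only the following \emph{block model}. A block of size $k$ costs $k$ samples, and is a real random variable with mean $\mu$ and variance at most $c^2\mu^2/k$. Blocks are independent, and blocks of equal size are identically distributed. An $(\epsilon,\delta)$-ras in this model must work for all such laws. The model allows dependence inside a block, as with pairwise independent samples~\cite{bgg} or runs of a Markov chain~\cite{np}.

A median exceeds a level $m$ when most of its arguments do. More generally, let $\hat\mu$ use blocks $S_1,\ldots,S_t$ of sizes fixed in advance, together with independent auxiliary randomness $\omega$. Call $\hat\mu$ a \emph{voting estimate} if for each $m$ there are measurable $\{0,1\}$-valued functions $v_1,\ldots,v_t,\Gamma$ such that
\begin{equation}
\label{EQN:vote}
\ind(\hat\mu>m)=\Gamma\bigl(v_1(S_1,\omega),\ldots,v_t(S_t,\omega),\omega\bigr).
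\end{equation}
Call the right hand side a \emph{voting test}. Every weighted quantile of randomly transformed blocks is a voting estimate, and so is every iterated median.

To state the results, for $\rho\in(0,1)$ let
\begin{equation}
\label{EQN:constants}
\theta(\rho)=\frac{1-\rho^2}{\rho}\artanh\rho,\qquad
r(\rho)=\frac{\theta(\rho)}{1-\theta(\rho)},\qquad
C_*=\min_{0<\rho<1}\frac{r(\rho)}{\ln(\rho^{-1})}.
\end{equation}
Since $\theta=v/\sinh v$ for $v=2\artanh\rho$, the function $\theta$ decreases from $1$ to $0$. The ratio defining $C_*$ tends to infinity at both ends, and numerically $C_*\approx4.2618$. The proofs use only $C_*<4.262$, which follows by taking $\rho=7/8$. For that choice $\theta>1/3$.

\begin{theorem}
\label{THM:upper}
Let $\rho,\delta\in(0,1)$ and $0<\epsilon<\theta(\rho)$. In the block model there is a voting $(\epsilon,\delta)$-ras, a weighted median of scaled blocks, whose cost is
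\[
\left\lceil r(\rho)(1+\epsilon)^2\left(\frac c\epsilon\right)^2\right\rceil
\left\lceil\frac{\ln(2\delta^{-1})}{\ln(\rho^{-1})}\right\rceil .
\]
In particular, the leading constant $C_*$ is attained.
\end{theorem}

The main result is that no voting estimate does better.

\begin{theorem}
\label{THM:lower}
Fix $c>0$.
\begin{enumerate}
\item[(a)] For fixed $\epsilon\in(0,1)$, every voting $(\epsilon,\delta)$-ras in the block model, with any block sizes, costs at least
\[
(C_*-o(1))(1-\epsilon)^2(c/\epsilon)^2\ln(\delta^{-1})\qquad\text{as }\delta\to0 .
\]
\item[(b)] Fix $r_0>0$, and let all blocks have size $\lceil r_0(c/\epsilon)^2\rceil$. The leading constant of a voting $(\epsilon,\delta)$-ras is at least $C_*$ even if each block is known to be an average of pairwise independent, identically distributed, nonnegative samples with standard deviation at most $c\mu$.
\end{enumerate}
\end{theorem}

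Very little of the gap between $6.96$ and $C_*$ is due to the uniform law of the $R_i$. Most of it comes from choosing them independently.

\begin{theorem}
\label{THM:median}
Consider ordinary medians of an odd number of equal blocks in the block model.
\begin{enumerate}
\item[(a)] Among estimates $\median\{F(S_i,\omega_i)\}$ with the $\omega_i$ independent and identically distributed (iid), the best leading constant is
\[
C_{\rm iid}=\min_{0<\theta<1}\frac{2\theta}{(1-\theta)\ln(1/(1-\theta^2))}\approx6.72 .
\]
\item[(b)] There are nonrandom $R_i$ for which $\median\{S_iR_i\}$ has leading constant at most $4.54$.
\end{enumerate}
\end{theorem}

The function $r$ comes from the solution of a testing problem for iid data.

\begin{theorem}
\label{THM:exponent}
Let $a>0$ with $a^2\le0.9$, and define $\rho$ by $r(\rho)=a^2$. Suppose $t$ iid observations have variance at most $1$ and mean either $-a$ or $a$. The smallest worst-case error probability of a voting test is $\rho^{t+o(t)}$ as $t\to\infty$.
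\end{theorem}

Estimates that are not restricted to votes have best constant $2$ for iid samples, by work of Catoni~\cite{catoni} and Huber~\cite{huber17,huber19}; see also Lee and Valiant~\cite{lv}. Van Parys and Zwart~\cite{vpz} found the unrestricted exponent corresponding to Theorem~\ref{THM:exponent}, which is $\frac12\ln(1+a^2)$. So in the block model, voting costs a factor of exactly $C_*/2$. Theorem~\ref{THM:lower} does not cover blocks known to consist of fully independent samples. There the central limit theorem helps, and with a bounded moment of order above two the median of means has constant $\pi$~\cite{minsker}.

Voting tests are the subject of decentralized detection. Tsitsiklis~\cite{tsitsiklis} characterized their exponent for known laws. Veeravalli, Ba\c{s}ar and Poor~\cite{vbp} treated classes of laws having a stochastically least favorable pair. Pensia, Jog and Loh~\cite{pjl} showed that one-bit messages can cost a logarithmic factor. Closest to Theorem~\ref{THM:exponent}, Lau and Scarlett~\cite{ls} proved that such a factor is necessary and sufficient for estimating a mean under a variance bound. Their bounds allow adaptive queries and hold up to constant factors. Theorem~\ref{THM:exponent} is nonadaptive but exact at each $a$ in its range, and its exponent is asymptotic to $a^2/\ln(a^{-2})$ as $a\to0$.

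\section{Estimating $\mu$ by votes}

Two reductions are used throughout. For the upper bounds, take $\theta\in(\epsilon,1)$, and for $u\in[-1,1]$ set
\begin{equation}
\label{EQN:scale}
k=\left\lceil\frac{\theta}{1-\theta}(1+\epsilon)^2\left(\frac c\epsilon\right)^2\right\rceil,
\qquad R(u)=\frac{1-\epsilon^2}{1+\epsilon u/\theta}.
\end{equation}
For a block $S$ of size $k$, let $Y=(\theta/\epsilon)((1-\epsilon)S/\mu-1)$ and $Y'=(\theta/\epsilon)(1-(1+\epsilon)S/\mu)$. Then
\[
SR(u)>(1+\epsilon)\mu\iff Y>u,\qquad SR(u)<(1-\epsilon)\mu\iff Y'>-u .
\]
Both $Y$ and $Y'$ have mean $-\theta$ and variance at most $\theta(1-\theta)$. Any such variable satisfies
\begin{equation}
\label{EQN:moment}
\int_{-1}^1 2(1+x)\prob(Y>x)\,dx\le\mean[(1+Y)^2]\le1-\theta .
\end{equation}
The schemes below are symmetric under $u\mapsto-u$, so a bound for the upper tail also holds for the lower tail.

For the lower bounds, take $\mu_0=1/(1+\epsilon)$ and $\mu_1>1/(1-\epsilon)$, and let $a_k=\sqrt k(\mu_1-\mu_0)/(2c\mu_0)$. If $Y$ has variance at most $1$ and mean $-a_k$ or $a_k$, then
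\begin{equation}
\label{EQN:embed}
S=(\mu_0+\mu_1)/2+c\mu_0Y/\sqrt k
\end{equation}
is a valid block of size $k$ with mean $\mu_0$ or $\mu_1$, respectively. For an $(\epsilon,\delta)$-ras, the test $\ind(\hat\mu>1)$ errs with probability at most $\delta$ in either case. Also
\begin{equation}
\label{EQN:limit}
a_k^2=ka_1^2,\qquad a_1^2\to\frac{\epsilon^2}{c^2(1-\epsilon)^2}\quad\text{as }\mu_1\downarrow\frac1{1-\epsilon}.
\end{equation}

\subsection{Median of scaled means}

The simplest pair of laws with means $\mp a$ and variance $1$ that is needed here shares an atom:
\begin{equation}
\label{EQN:atom}
\prob(Y=0)=\frac1{1+a^2},\qquad \prob\bigl(Y=\mp(a+a^{-1})\bigr)=\frac{a^2}{1+a^2}.
\end{equation}
However the shared atom is randomized, under one of the two laws the result lands on the wrong side of the level with probability at least $1/(2+2a^2)$. At $a=1$ this is $1/4$, so Huber's tail bound for uniform scaling is sharp as $\epsilon\to0$.

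\begin{proof}[Proof of Theorem~\ref{THM:median}]
(a) Use~\eqref{EQN:atom} with $a=a_k$, and put $\theta=a^2/(1+a^2)$ and $p=(1-\theta)/2$. Under one of the two laws, the median fails with probability at least
\[
\binom{t}{(t+1)/2}p^{(t+1)/2}(1-p)^{(t-1)/2}
\ge\frac{(1-\theta^2)^{t/2}}{(t+1)\sqrt{1+2a^2}}
\ge\frac{\exp(-ta^2/C_{\rm iid})}{(t+1)\sqrt{1+2a^2}} .
\]
The denominator is at most polynomial in the cost $kt$, so~\eqref{EQN:limit} gives the lower bound.

To attain it, scale by $R(U_i)$, with the $U_i$ iid of density $1-|x|\le1+x$ on $[-1,1]$. By~\eqref{EQN:moment}, $\prob(Y>U)\le(1-\theta)/2$. Chernoff's bound then makes each tail of the median at most $(1-\theta^2)^{t/2}$.

(b) On $[-1,1]$ take the probability density
\[
g(x)=N^{-1}\min\{\sqrt{1-x^2},\sqrt3(1-|x|)\},\qquad N=\sqrt3/2+\pi/6 .
\]
Let $u_i$ be its quantile of order $(i-1/2)/t$, and let $R_i=R(u_i)$ with $\theta=0.42$. Let $\psi(x)$ be $\artanh$ of the point of $[-1/2,1/2]$ nearest to $x$. By symmetry $\sum_i\psi(u_i)=0$. So for $w>0$, Markov's inequality bounds the chance that $Y_i>u_i$ for at least half of the $i$ by $\prod_if(u_i)$, where
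\[
f(x)=e^{\psi(x)}\bigl[e^{-w}+2\sinh(w)\prob(Y>x)\bigr].
\]
The total variation of $f$ is at most a constant $V$ depending only on $w$. By the inequality of arithmetic and geometric means, $\prod_if(u_i)\le(\int fg+V/t)^t$.

Now $Nge^\psi=\min\{1+x,3(1-x)\}$, which has integral $3/2$. Hence~\eqref{EQN:moment} gives
\[
N\int fg\le1.5e^{-w}+0.58\sinh w=1.21e^{-w}+0.29e^w .
\]
At the best $w$, $\int fg\le2\sqrt{0.3509}/N<e^{-0.15951}$. The leading constant is therefore at most $(0.42/0.58)/0.15951<4.54$.
\end{proof}

\subsection{The weighted estimate}

A block that stays above a level after being scaled down is stronger evidence than one that was scaled up, and the best estimate weights the votes accordingly. Fix $\rho$, let $\theta=\theta(\rho)$, and for $|x|<1$ set
\[
h(x)=\sqrt{1-\rho^2+\rho^2x^2},\qquad w(x)=\artanh h(x)+\artanh x .
\]
Then $w>0$ because $h(x)>|x|$. Direct calculation gives
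\begin{equation}
\label{EQN:h}
1-h^2=\rho^2(1-x^2),\qquad h^2-x^2=(1-\rho^2)(1-x^2),\qquad\int_{-1}^1h\,dx=1+\theta .
\end{equation}

Draw $U_1,\ldots,U_t$ iid with density proportional to $(1-x^2)/h(x)$ on $(-1,1)$. With $k$ and $R$ as in~\eqref{EQN:scale}, let $W_i=S_iR(U_i)$, and put
\[
\Psi(m)=\sum_{i:W_i>m}w(U_i)-\sum_{i:W_i\le m}w(-U_i),\qquad
\hat\mu=\min\{m:\Psi(m)\le0\}.
\]
This is a weighted median in which each point has one weight when it lies above $m$ and another when it lies below. It is one of the $W_i$ and can be found by sorting. Since $\hat\mu>m$ exactly when $\Psi(m)>0$, it is a voting estimate.

The analysis bounds an exponentiated score by a quadratic, as in Catoni~\cite{catoni}. As in Huber's smoothed inequalities~\cite{huber18}, the bound only has to hold after averaging over the noise.

\begin{lemma}
\label{LEM:score}
Let $Y$ be independent of $U\sim U_1$ and satisfy~\eqref{EQN:moment}. Then the score $Z(Y,U)=w(U)\ind(Y>U)-w(-U)\ind(Y\le U)$ has $\mean[e^{Z(Y,U)}]\le\rho$.
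\end{lemma}

\begin{proof}
By~\eqref{EQN:h},
\[
e^{w(x)}=\frac{1+h}{\rho(1-x)},\qquad e^{-w(-x)}=\frac{1-h}{\rho(1-x)} .
\]
Let $N=\int_{-1}^1(1-x^2)h^{-1}dx$. Since $h$ is even,
\begin{align*}
\rho N\,\mean[e^{Z(Y,U)}]&=\int_{-1}^1(1+x)\frac{1-h}{h}\,dx+\int_{-1}^12(1+x)\prob(Y>x)\,dx\\
&\le\int_{-1}^1\frac{dx}h-(1+\theta)=\int_{-1}^1\frac{1-h^2}{h}\,dx=\rho^2N .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:upper}]
If $\hat\mu>(1+\epsilon)\mu$, then $\sum_iZ(Y_i,U_i)>0$. If $\hat\mu<(1-\epsilon)\mu$, then $\sum_iZ(Y_i',-U_i)\ge0$, apart from ties of probability zero. Each event has probability at most $\rho^t$ by Lemma~\ref{LEM:score} and Markov's inequality. Choose the least $t$ with $2\rho^t\le\delta$.
\end{proof}

\subsection{The lower bound}

For $s\in(0,1)$ and $\alpha,\beta\in[0,1]$, let
\[
H_s(\alpha,\beta)=\alpha^{1-s}(1-\beta)^s+(1-\alpha)^{1-s}\beta^s .
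\]
This function is concave, is unchanged by $(\alpha,\beta)\mapsto(1-\alpha,1-\beta)$, and takes its maximum value $1$ on the line $\alpha+\beta=1$. So it is nondecreasing in each argument on the triangle $\alpha+\beta\le1$.

Call a pair of laws $(P_0,P_1)$ \emph{$(s,L)$-hard} if every measurable $\phi:\mathbb R\to[0,1]$ has
\[
H_s(\mean_0\phi,\,1-\mean_1\phi)\ge e^{-L},
\]
where $\mean_j$ denotes the mean under $P_j$. A mixture of $(s,L)$-hard pairs is $(s,L)$-hard. So is the image of such a pair under any measurable function.

Let $A(L)$ be the supremum of those $a$ such that, for every $s\in(0,1)$, some $(s,L)$-hard pair of boundedly supported laws has means $-a$ and $a$ and variances at most $1$. All values of $s$ are needed because a test need not treat the two hypotheses symmetrically.

\begin{lemma}
\label{LEM:hard}
For $\rho\in[0.81,1)$, $A(\ln(\rho^{-1}))^2\ge r(\rho)$. For all $L>0$, $A(L)^2\ge C_*L$.
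\end{lemma}

Lemma~\ref{LEM:hard} carries most of the work, and is proved in Section~\ref{SEC:proof}. The next lemma turns hard pairs into error bounds. It uses the tilting argument of Shannon, Gallager and Berlekamp~\cite{sgb}, with the pair allowed to move with the tilt.

\begin{lemma}
\label{LEM:votes}
Consider finitely many types $j$ with $0<a_j<A(L_j)$, and let $\eta>0$. There are a constant $B$ and a finite set $\mathcal G$ of candidates with the following properties. Each candidate assigns to type $j$ a pair of boundedly supported laws with means $\mp a_j$ and variances at most $1$. Every voting test on independent observations of types $j_1,\ldots,j_t$ errs, under one hypothesis of some candidate, with probability at least
\[
\frac1{2|\mathcal G|}\exp\Bigl(-\sum_{i=1}^tL_{j_i}-2\eta t-B\sqrt t\Bigr).
\]
\end{lemma}

\begin{proof}
Choose $a_j'\in(a_j,A(L_j))$. For each $s$ take an $(s,L_j)$-hard pair with means $\mp a_j'$ and variances at most $1$, and replace it by
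\[
\bigl((1-\gamma)P_0+\gamma P_1,\ \gamma P_0+(1-\gamma)P_1\bigr).
\]
This is a mixture of the original pair with a pair of equal laws, so it is still hard. Its means are $\mp(1-2\gamma)a_j'$ and its variances are at most $1+4\gamma(a_j')^2$. For a small $\gamma>0$ independent of $s$ and $j$, rescaling gives means $\mp a_j$ and variances at most $1$.

The log likelihood ratio of the new pair is bounded in absolute value by $B=\ln(1/\gamma)$. So for a fixed pair and a fixed $\phi$, $\ln H_s$ is $B$-Lipschitz in $s$. Keep the pairs for a finite grid in $(0,1)$ whose gaps, including those to $0$ and $1$, are at most $\eta/B$. Interpolate by mixtures between grid points, and extend as a constant at both ends. For each type this gives a path of pairs indexed by $s\in[0,1]$, Lipschitz in total variation, whose member at $s$ is $(s,L_j+\eta)$-hard. Here $H_0=H_1=1$. The moment conditions and the bound $B$ hold along the whole path.

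Fix the test and its randomness $\omega$. For the pairs at $s$, let $p_i,q_i$ be the two laws of vote $i$. Let $Z_i=\ln(q_i/p_i)$, so $|Z_i|\le B$, and let $Q_i$ be the law proportional to $p_i^{1-s}q_i^s$. Put $D(s)=\sum_i\mean_{Q_i}[Z_i]$. Relative entropy is nonnegative, so $D(0)\le0\le D(1)$.

Each summand of $D$ is one fixed continuous function of $(s,p_i,q_i)$, on the compact set where $\gamma p_i\le q_i\le p_i/\gamma$. Hence $D(s)/t$ has a modulus of continuity that does not depend on $t$, $\omega$ or the test. So there is a finite $\mathcal G\subset[0,1]$, also independent of these, that always contains some $s$ with $|D(s)|\le\eta t$. The candidates are the pairs indexed by $\mathcal G$.

For such an $s$, let $p,q,Q$ be the product laws and $Z=\sum_iZ_i$. Then $\mean_Q|Z|\le\eta t+B\sqrt t$. Given $\omega$, the two error probabilities sum to at least
\begin{align*}
\sum_{v\in\{0,1\}^t}\min\{p(v),q(v)\}
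&=\Bigl(\sum_vp(v)^{1-s}q(v)^s\Bigr)\mean_Q\bigl[\min\{e^{-sZ},e^{(1-s)Z}\}\bigr]\\
&\ge\exp\Bigl(-\sum_i(L_{j_i}+\eta)-\mean_Q|Z|\Bigr),
\end{align*}
by hardness and Jensen's inequality. Sum the errors over all $s\in\mathcal G$ and average over $\omega$. One of the $2|\mathcal G|$ resulting terms is as large as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:lower}]
(a) Use the reduction~\eqref{EQN:embed}, and let $n$ be the total cost. Call a size $k$ large if $a_k^2\ge11$. Give large blocks the laws~\eqref{EQN:atom}. Under either hypothesis, such a block has $Y=0$ with probability $1/(1+a_k^2)\ge\exp(-a_k^2/C_*)$, because $\ln(1+x)\le x/4.262$ for $x\ge11$.

Given that all large blocks have $Y=0$, the test $\ind(\hat\mu>1)$ is a voting test on the others. Only finitely many sizes are not large. Treat them as types with $L_k=a_k^2/C_*+\eta$, so that $a_k<A(L_k)$ by Lemma~\ref{LEM:hard}. There are at most $n$ blocks, so Lemma~\ref{LEM:votes} gives
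\[
\delta\ge(2|\mathcal G|)^{-1}\exp\bigl(-na_1^2/C_*-3\eta n-B\sqrt n\bigr).
\]
Let $\delta\to0$, then $\eta\to0$, and apply~\eqref{EQN:limit}.

(b) Let $\mu_1=1/(1-\epsilon)+\epsilon^2$ and $b=(1+c^2)\mu_0$. For small $\epsilon$, a sample in $\{0,b\}$ with mean $\mu_j$ has variance $\mu_j(b-\mu_j)\le c^2\mu_j^2$. Put $p_j=\mu_j/b$. Suppose $N\in\{0,\ldots,k\}$ has mean $kp_j$ and variance $kp_j(1-p_j)$, and assign the value $b$ to a uniformly chosen set of $N$ of the $k$ samples. Then $\mean[N(N-1)]=k(k-1)p_j^2$, so the samples are pairwise independent.

In the coordinate $Y$ of~\eqref{EQN:embed}, this realizes every law on a certain finite lattice that has a prescribed mean and variance. As $\epsilon\to0$, the mesh tends to $0$, the ends of the lattice tend to $\pm\infty$, the prescribed means tend to $\mp\sqrt{r_0}$, and the prescribed variances tend to $1$.

Apply Lemma~\ref{LEM:votes} with one type, $a=\sqrt{r_0}$ and $L=r_0/C_*+\eta$, where $0<\eta<1$. Round each of its finitely many laws to the lattice. A vote on the rounded value is still a vote, so the error bound is unchanged.

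Now mix each rounded law, with weight $1-\eta$, with a lattice law that corrects the first two moments exactly. The required mean of the correction tends to $\mp\sqrt{r_0}$, and its required variance has a limit in $[1,1/\eta]$. For small $\epsilon$ it therefore exists: mix a law on two adjacent lattice points with a law on the two end points, both having the required mean.

The correction lowers the error bound by a factor no smaller than $(1-\eta)^t$. The leading constant is thus at least $r_0/(r_0/C_*+3\eta-\ln(1-\eta))$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:exponent}]
Multiply the observations by $\theta/a$, so that they have mean $\mp\theta$ and variance at most $\theta(1-\theta)$. By Lemma~\ref{LEM:score} and symmetry, the sign of the total score errs with probability at most $\rho^t$. Conversely, $r(0.81)>0.9$, so $\rho>0.81$. For any $\rho'\in[0.81,\rho)$, Lemma~\ref{LEM:hard} gives $a<A(\ln(1/\rho'))$. Apply Lemma~\ref{LEM:votes}, and let $\eta\to0$ and $\rho'\to\rho$.
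\end{proof}

\section{Proof of Lemma~\ref{LEM:hard}}
\label{SEC:proof}

Fix $s\in(0,1)$. Until the last step, also fix $\rho\in[0.81,1)$, and write $L=\ln(\rho^{-1})$ and $\theta=\theta(\rho)$. The argument has five steps.
\begin{enumerate}
\item Build the most informative $(s,L)$-hard pair.
\item Bound from below what one vote can achieve on this pair. (Lemmas~\ref{LEM:elementary} and~\ref{LEM:one}.)
\item Integrate that bound. The losses and gains caused by $s\ne1/2$ cancel to first order. (Lemma~\ref{LEM:integral}.)
\item Map the pair to the real line so that both variances are small. (Lemma~\ref{LEM:place}.)
\item Reach larger $L$ by adding distant atoms. (Lemma~\ref{LEM:extend}.)
\end{enumerate}

Let $b(\alpha)=\min\{\beta:H_s(\alpha,\beta)\ge\rho\}$. As the lower boundary of a compact convex set, $b$ is continuous and convex on $[0,1]$. It is nonnegative with $b(1)=0$, so it is nonincreasing. Let $P_0$ be uniform on $[0,1]$, and let $P_1([0,\alpha])=1-b(\alpha)$. Then $P_1$ consists of an atom at $0$ and a nonincreasing density.

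\begin{fact}[Neyman--Pearson lemma]
For such a pair, the indicator of $[0,\alpha]$ maximizes $\mean_1\phi$ among $[0,1]$-valued $\phi$ with $\mean_0\phi=\alpha$.
\end{fact}

So every $\phi$ has $\beta=1-\mean_1\phi\ge b(\alpha)$, where $\alpha=\mean_0\phi$. If $\alpha+\beta\le1$, monotonicity gives $H_s(\alpha,\beta)\ge\rho$. Otherwise apply the same reasoning to $1-\phi$. The pair is therefore $(s,L)$-hard.

The second step needs an elementary inequality.

\begin{lemma}
\label{LEM:elementary}
For $0\le\nu\le0.85$ and $\lambda\ge1/2$,
\[
\exp(-\nu(\sqrt\lambda-1))\le1-\nu\,\frac{\lambda-1}{\lambda+1}.
\]
\end{lemma}

\begin{proof}
The left side is convex in $\nu$, the right side is affine, and they agree at $\nu=0$. So take $\nu=0.85$, and set $f(u)=\ln(1-\nu(u^2-1)/(u^2+1))+\nu(u-1)$. The derivative $f'(u)$ has the sign of
\[
(u-1)(0.15u^3+0.15u^2+2.15u-1.85).
\]
The cubic is increasing for $u>0$ and positive at $1$. So the minimum of $f$ on $[1/\sqrt2,\infty)$ is at $1$ or at $1/\sqrt2$. Finally, $f(1)=0$ and
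\[
f(1/\sqrt2)=\ln(77/60)-0.85(1-1/\sqrt2)>0.2494-0.2490>0.\qedhere
\]
\end{proof}

For $x\in[0,1)$, define
\[
G_s(x)=\max\{(1-x)(1-\beta)-(1+x)\alpha:\ H_s(\alpha,\beta)\ge\rho\}.
\]

\begin{lemma}
\label{LEM:one}
For $x\in(0,1)$ there is a number $z(x)$, not depending on $s$, such that
\[
0\le z(x)\le2\rho x(h(x)-x),\qquad G_s(x)\ge h(x)-x+z(x)\frac{1-2s}{1+2s}.
\]
\end{lemma}

\begin{proof}
Write $h=h(x)$, $q=(h-x)/(2h)$ and $\bar q=1-q$. Start from the point
\[
\alpha=q\,\frac{1-h}{1+x},\quad 1-\alpha=\bar q\,\frac{1+h}{1+x},\qquad
\beta=\bar q\,\frac{1-h}{1-x},\quad 1-\beta=q\,\frac{1+h}{1-x}.
\]
It has $H_{1/2}(\alpha,\beta)=\rho$ and $(1-x)(1-\beta)-(1+x)\alpha=h-x$. (These points lie on the error curve familiar from Helstrom's test between two pure quantum states~\cite{helstrom}.) The plan is to move $\beta$ so that the constraint holds for $s$.

Let $d(\cdot\|\cdot)$ be the relative entropy between Bernoulli laws, and set $K_0=d(q\|\alpha)$, $K_1=d(\bar q\|\beta)$ and $J=K_1-K_0$. Substitution gives
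\[
K_0+K_1=\ln\frac{1-x^2}{1-h^2}=2L,\qquad J=2x[F(h^2)-F(x^2)],
\]
where $F(u)=\artanh(\sqrt u)/\sqrt u=\sum_{n\ge0}u^n/(2n+1)$. Comparing coefficients shows that $0\le F'(u)\le1/(2-2u)$. Therefore
\begin{equation}
\label{EQN:J}
0\le J\le2Lx .
\end{equation}

Let $\lambda=1/(2s)$, and choose $\beta'\in(0,\bar q]$ with $d(\bar q\|\beta')=K':=K_0+\lambda J$. Jensen's inequality with weights $q,\bar q$ gives
\[
\ln H_s(\alpha,\beta')\ge-(1-s)K_0-sK'=-K_0-J/2=-L .
\]
So $(\alpha,\beta')$ is allowed in the definition of $G_s(x)$.

To bound $\beta'$, put $\kappa(\tau)=d(\bar q\|\bar qe^{-\tau})$ for $\tau\ge0$. Then $\kappa(0)=\kappa'(0)=0$, and
\[
\kappa'(\tau)=1-\frac q{1-\bar qe^{-\tau}},\qquad
\kappa''(\tau)=\frac{q\bar qe^{-\tau}}{(1-\bar qe^{-\tau})^2}.
\]
Since $\kappa''$ decreases, $((\kappa')^2-2\kappa\kappa'')'=-2\kappa\kappa'''\ge0$. It follows that $\sqrt\kappa$ is concave.

Write $\beta=\bar qe^{-\tau}$ and $\beta'=\bar qe^{-\tau'}$. By Cauchy--Schwarz, $\sqrt{K'K_1}\ge K_0+\sqrt\lambda J$. The tangent line to $\sqrt\kappa$ at $\tau$ then gives
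\[
\tau'-\tau\ge\frac{2(\sqrt{K'K_1}-K_1)}{\kappa'(\tau)}\ge\nu(\sqrt\lambda-1),
\qquad\nu=\frac{2J}{\kappa'(\tau)} .
\]
Here $\kappa'(\tau)=(h+x)/(1+h)\ge x$, so~\eqref{EQN:J} gives $0\le\nu\le4L<0.85$. By Lemma~\ref{LEM:elementary},
\[
\beta'\le\beta\left(1-\nu\,\frac{1-2s}{1+2s}\right).
\]
This proves the bound on $G_s$ with $z=(1-x)\beta\nu=J(1-h^2)/h$.

Finally, \eqref{EQN:h} and~\eqref{EQN:J} give
\[
z\le\frac{2L\rho^2x(1-x^2)}h,\qquad h-x\ge\frac{(1-\rho^2)(1-x^2)}{2h}.
\]
Since $L\le\sinh L$ means $2L\rho\le1-\rho^2$, it follows that $z\le2\rho x(h-x)$.
\end{proof}

Let $M=(P_0+P_1)/2$, and define $\xi$ by $dP_0=(1-\xi)\,dM$ and $dP_1=(1+\xi)\,dM$. Then $|\xi|\le1$ and $\mean_M[\xi]=0$. For $|y|<1$, let
\[
T(y)=\mean_M\left[\frac{\xi^2}{1-y\xi}\right].
\]

\begin{lemma}
\label{LEM:integral}
For $|y|<1$, $T(y)\ge\theta/(1-\theta y^2)$.
\end{lemma}

\begin{proof}
For every $[0,1]$-valued $\phi$,
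\[
2\mean_M[(\xi-x)_+]\ge2\mean_M[(\xi-x)\phi]=(1-x)\mean_1\phi-(1+x)\mean_0\phi .
\]
Taking indicators of intervals $[0,\alpha]$ shows that $2\mean_M[(\xi-x)_+]\ge G_s(x)$. Their complements, together with $H_s(\alpha,\beta)=H_{1-s}(\beta,\alpha)$, show in the same way that $2\mean_M[(-\xi-x)_+]\ge G_{1-s}(x)$.

The second derivative of $\xi^2/(1-y\xi)$ in $\xi$ is $2(1-y\xi)^{-3}$. With $V_\pm=(1\mp yx)^{-3}$, Taylor's formula with integral remainder gives
\[
T(y)\ge\int_0^1[G_s(x)V_++G_{1-s}(x)V_-]\,dx .
\]
By Cauchy--Schwarz, $V_+/(1+2s)+V_-/(3-2s)\ge(\sqrt{V_+}+\sqrt{V_-})^2/4$. Equivalently,
\[
\frac{1-2s}{1+2s}V_++\frac{2s-1}{3-2s}V_-\ge-\frac12\bigl(\sqrt{V_+}-\sqrt{V_-}\bigr)^2 .
\]
So Lemma~\ref{LEM:one}, applied at $s$ and at $1-s$, yields a bound that no longer involves $s$:
\[
T(y)\ge\int_0^1(h-x)\Bigl[(1-\rho x)(V_++V_-)+2\rho x(1-y^2x^2)^{-3/2}\Bigr]dx=\sum_{j\ge0}c_jy^{2j}.
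\]
Here
\[
c_j=2\int_0^1(h-x)x^{2j}\bigl[(1-\rho x)(j+1)(2j+1)+\rho x\,e_j\bigr]dx,
\]
where $e_0=1$, $e_1=3/2$, $e_2=15/8,\ldots$ are the positive Taylor coefficients of $(1-u)^{-3/2}$. It suffices to show that $c_j\ge\theta^{j+1}$ for every $j$. By~\eqref{EQN:h}, $c_0=\theta$.

Since $h$ is convex with $h(0)\le0.6$ and $h(1)=1$, it satisfies $h\le0.6+0.4x$ on $[0,1]$. Hence
\[
h-x=\frac{(1-\rho^2)(1-x)(1+x)}{h+x}\ge(1-\rho^2)(1-x)\left(1+\frac{1-x}5\right).
\]
Integrate this bound, dropping its last factor when $j\ge2$, to get
\[
\frac{c_1}{1-\rho^2}\ge1.08-0.48\rho,\qquad
\frac{c_2}{1-\rho^2}\ge1-\frac58\rho,\qquad
\frac{c_j}{1-\rho^2}\ge1-\rho\quad(j\ge3).
\]
On the other side, $\theta^2/(1-\rho^2)=(u/\sinh u)^2$ with $u=\artanh\rho$, which decreases in $\rho$. It is below $0.666$ at $\rho=0.81$ and below $0.6$ at $\rho=0.86$. Also $\theta<0.48$. The three cases follow.
\begin{itemize}
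\item The value $1.08-0.48\rho$ exceeds $0.667$ for $\rho\le0.86$, and exceeds $0.6$ for all $\rho<1$. So $c_1\ge\theta^2$.
\item Next, $\theta^3\le0.32(1-\rho^2)\le c_2$.
\item For $j\ge3$, $\theta^{j+1}\le\theta^4\le\frac12(1-\rho^2)^2\le(1-\rho^2)(1-\rho)\le c_j$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}
\label{LEM:place}
For every $v>\theta(1-\theta)$ there is a bounded function $Y$ on $[0,1]$ with $\mean_1Y-\mean_0Y=2\theta$, $\var_0Y\le v$ and $\var_1Y\le v$.
\end{lemma}

\begin{proof}
For $|y|<1$, let $Y_y=\theta\xi/[(1-y\xi)T(y)]$. It is bounded, and $\mean_1Y_y-\mean_0Y_y=2\mean_M[\xi Y_y]=2\theta$. The mixture $\frac{1+y}2P_0+\frac{1-y}2P_1$ has density $1-y\xi$ with respect to $M$. Under it, $Y_y$ has mean $0$ and variance $\theta^2/T(y)$. Subtracting the variance between the two components and using Lemma~\ref{LEM:integral},
\begin{equation}
\label{EQN:weighted}
\frac{1+y}2\var_0Y_y+\frac{1-y}2\var_1Y_y=\frac{\theta^2}{T(y)}-(1-y^2)\theta^2\le\theta(1-\theta).
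\end{equation}

Consider the points $(v_0,v_1)$ that dominate $(\var_0Y,\var_1Y)$ for some bounded $Y$ with $\mean_1Y-\mean_0Y=2\theta$. They form a convex, upward closed subset of the nonnegative quadrant. If it did not contain $(v,v)$, a separating line would give $p\in[0,1]$ with $pv_0+(1-p)v_1\ge v$ on the whole set. For small $\eta>0$, choose $y$ with $(1+y)/2=(1-\eta)p+\eta/2$. The left side of~\eqref{EQN:weighted} would then be at least $(1-\eta)v>\theta(1-\theta)$, a contradiction.
\end{proof}

After a translation, the two laws of $Y/\sqrt v$ form an $(s,L)$-hard pair with means $\mp\theta/\sqrt v$ and variances at most $1$. This holds for every $s$. Letting $v\downarrow\theta(1-\theta)$ gives $A(L)^2\ge r(\rho)$, which is the first claim of Lemma~\ref{LEM:hard}.

\begin{lemma}
\label{LEM:extend}
For all $L,\ell>0$, $A(L+\ell)\ge A(L)+2\ell$.
\end{lemma}

\begin{proof}
Take any $(s,L)$-hard pair of boundedly supported laws with means $\mp a$ and variances at most $1$. Let $\eta_0=e^{-\ell/(1-s)}$ and $\eta_1=e^{-\ell/s}$. Keep $P_j$ with probability $\eta_j$, and put the remaining mass at $-a-\eta_0^{-1/2}$ for $j=0$ and at $a+\eta_1^{-1/2}$ for $j=1$. The new variances are at most $\eta_j+(1-\eta_j)=1$. The gap between the means grows by
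\[
2\sinh\frac{\ell}{2(1-s)}+2\sinh\frac\ell{2s}\ge\frac\ell{1-s}+\frac\ell s\ge4\ell .
\]

Suppose $\phi$ has errors $(\alpha,\beta)$ for the old pair and $(\alpha',\beta')$ for the new one. Replacing $\phi$ by $1-\phi$ if necessary, assume $\alpha'+\beta'\le1$. Since $\alpha'\ge\eta_0\alpha$ and $\beta'\ge\eta_1\beta$,
\[
H_s(\alpha',\beta')\ge H_s(\eta_0\alpha,\eta_1\beta)\ge e^{-\ell}H_s(\alpha,\beta).
\]
So the new pair is $(s,L+\ell)$-hard. Translate and shrink it to have means $\mp(a+2\ell)$.
\end{proof}

Let $L_1=\ln(1/0.81)<0.2108$. For $L\le L_1$, the first claim and the definition of $C_*$ give $A(L)^2\ge C_*L$. For $L>L_1$, use $A(L_1)\ge\sqrt{r(0.81)}>0.9578$ and Lemma~\ref{LEM:extend} to get $A(L)\ge2L+0.536$. Then $A(L)^2\ge8(0.536)L>C_*L$. This completes the proof of Lemma~\ref{LEM:hard}.

\section{Summary}

When only the variance of each block is known, the best iid perturbation before an ordinary median improves Huber's constant only from $6.96$ to $6.72$. Fixed scale factors reach $4.54$, and weighting the votes reaches $C_*\approx4.262$. In the block model, no choice of block sizes, randomization, or rule for combining one nonadaptive vote per block goes below $C_*$. The best constant for adaptive votes, and for voting estimates whose blocks are known to consist of fully independent samples, is not determined here.

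\end{document}
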